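# SYMMETRY ROUNDING: ALMOST-CLOSED SKEW GENERATORS LIE NEAR AN EXACT LIE ALGEBRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-discovery methods return a few skew-symmetric matrices and read them as generators of a group. That reading requires their span to be closed under commutators, which learned generators satisfy only approximately. We prove that approximate closure is enough. If a $K$-dimensional subspace of $\mathfrak{so}(d)$ has small closure defect $\varepsilon$, then an exact Lie subalgebra of the same dimension lies within $K^{O(1)}d^2\sqrt{\varepsilon}$ of it. A polynomial-time algorithm finds this subalgebra without knowing its isomorphism type, and the square root is optimal. We also prove a dimension-free theorem. For generators of bounded operator norm and defect $\varepsilon_2$ in the normalized Hilbert–Schmidt norm, the distance is $K^{O(1)}\varepsilon_2^{1/11}$ after a vanishing fraction of coordinates is appended. This padding is necessary, and no dimension-free exponent can exceed $1/3$. As a consequence, a large eigengap of a prototype-preservation penalty certifies a nearby Lie algebra, even when the data have no exact symmetry.

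## 1 Introduction

Symmetry-Projected Neural Collapse (SP-NC) (Anonymous, 2027) learns skew-symmetric matrices $L_1,\dots,L_K$ and contracts features with the Laplacian $\frac1K\sum_a L_a^\top L_a$. Its authors confirm recovery of $\mathfrak{so}(3)$ in a synthetic task by comparison with the true generators. On natural data no such comparison exists, and they make no claim that a group was found. We ask whether the generators themselves can certify a group.

The natural test is to measure how far their commutators leave their span. It is not clear that passing this test means much. For $d\ge3$, a generic perturbation of two generators generates all of $\mathfrak{so}(d)$ (Kuranishi, 1951), so the algebra they generate is uninformative. The Łojasiewicz inequality does give a nearby subalgebra, but with a constant and an exponent that depend on $d$ in an uncontrolled way. Newton's method needs nondegeneracy, which fails as soon as one generator commutes with the rest.

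We separate the degenerate and nondegenerate directions. Compressing the bracket to the learned span violates the Jacobi identity only to second order. This splits the span into an almost semisimple part and an almost abelian part, and a trace argument excludes anything in between. Gradient descent on the closure defect repairs the first part, and spectral clustering repairs the second. For the dimension-free theorem, we integrate both parts into an approximate action of one compact group and average over it.

Our contributions are **(i) sharp polynomial stability:** an optimal square-root bound and a polynomial-time rounding algorithm for arbitrary almost-closed subspaces; **(ii) dimension-free stability:** a universal Hölder exponent with polynomial dependence on the number of generators; and **(iii) a certificate and its limits:** an eigengap criterion for prototype-preserving generators, and examples showing what cannot be improved. All proofs are in Appendix A.

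## 2 Related work

Lie PCA (Cahill et al., 2023) and LieGG (Moskalev et al., 2022) extract generators from a numerical null space. Forestano et al. (2023) add a closure loss during training. Deng & Reid (2024), working with differential equations, ask whether a numerically computed candidate is really close to a Lie algebra. Methods that fit an exact representation take the abstract algebra as input (Shutty & Wierzynski, 2020; Ennes & Tinarrage, 2023). Soleymani et al. (2026) give polynomial-time discovery of exact invariances inside a known finite group. Our results assume neither a candidate group nor an exact symmetry.

Einsiedler et al. (2009) pass from almost-closed subspaces to subalgebras through the Łojasiewicz inequality, in a fixed ambient algebra. That is the closest general statement we know. Cohomological rigidity (Richardson, 1967) starts from an exact subalgebra, whose existence is the question here. Min-Oo & Ruh (1979) combine Bochner estimates with iteration to correct almost flat connections modeled on a given compact algebra. Our Proposition 1 uses the same principle with no model algebra given.

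Ulam stability concerns approximate representations of a *given* group or algebra (Kazhdan, 1982; Gowers & Hatami, 2017; De Chiffre et al., 2019; Ioos et al., 2023). We borrow the averaging of an almost invariant projection from that literature, and a corner construction from Becker & Lubotzky (2020). For almost commuting matrices, dimension-dependent square-root bounds are classical (Pearcy & Shields, 1979), as is the clustering idea we use. Dimension-free Hilbert–Schmidt versions are due to Glebsky (2010) and Filonov & Kachkovskiy (2010). Kitaev (2024) shows that finite-dimensional approximate $C^*$-algebras are close to exact ones, and our theorems are Lie-algebra counterparts in a different norm. To our knowledge, neither a universal exponent nor polynomial constants were known for Lie subalgebras.

## 3 Method and Theory

### 3.1 Setup and objectives

Let $K\ge2$, and let $L_1,\dots,L_K$ be a Frobenius-orthonormal basis of $V\subseteq\mathfrak{so}(d)$. Decompose each commutator and define the *closure defect* $\varepsilon$ by

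$$[L_a,L_b]=\sum_f c_{abf}L_f+R_{ab},\qquad R_{ab}\perp V,\qquad \varepsilon(V)^2=\sum_{a<b}\|R_{ab}\|_F^2. \tag{1}$$

The defect does not depend on the basis, and it vanishes exactly on Lie subalgebras.

Let $\Pi_V$ be the orthogonal projector onto $V$. For $X\in V$, the *compressed bracket* $M_X=\Pi_V[X,\cdot\,]$ is a skew operator on $V$. The *Killing operator* $B$ is defined by $\langle X,BX\rangle=\|M_X\|_F^2$, and $\beta(V)$ is its least eigenvalue. A subalgebra is semisimple exactly when $\beta>0$.

For subspaces of equal dimension, $\operatorname{dist}(V,V')=\|\Pi_V-\Pi_{V'}\|_{\mathrm{op}}$ is the sine of their largest principal angle. In all statements, $p$ is a sufficiently large universal constant.

### 3.2 Rounding algorithm

**Algorithm 1** Symmetry rounding

1. **Split.** Set $\kappa=\frac12d^{-3/2}$. Find an open interval of length $\kappa^2/(K+1)$ in $[\kappa^2,2\kappa^2]$ containing no eigenvalue of $B$. Let $A_1,\dots,A_r$ and $X_1,\dots,X_s$ be orthonormal eigenvectors below and above it.
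2. Let $\eta$ be the largest norm of a commutator between some $A_j$ and another basis element. Set $h=\sqrt{8K\eta}$. If $\eta=0$, skip step 3.
3. **Cluster.** For $j=1,\dots,r$:
   - Cut the spectrum of $iA_j$ at all gaps larger than $h$, and move each eigenvalue to the midpoint of its cluster.
   - Project every other generator orthogonally onto the commutant of the new $A_j$.
4. **Descend.** Run gradient descent for $\varepsilon^2$ on the Grassmannian, starting from $\operatorname{span}\{X_a\}$, with step size $K^{-O(1)}$.
5. Return the sum of the resulting subspace and $\operatorname{span}\{A_j\}$.

### 3.3 Sharp polynomial stability

**Theorem 1** (Rounding). *If $\theta:=K^pd^2\sqrt{\varepsilon(V)}<1$, there is a $K$-dimensional Lie subalgebra $\mathfrak g\subseteq\mathfrak{so}(d)$ with*

$$\operatorname{dist}(V,\mathfrak g)\le\theta .$$

*For $0<\xi<1$, Algorithm 1 returns a subspace within $\xi$ of $\mathfrak g$ using $\operatorname{poly}(d)\log(2/\xi)$ real-arithmetic operations, elementary function evaluations and Hermitian eigendecompositions.*

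The square root comes from the almost abelian part. When that part is absent, the error is linear and minimizing the closure loss suffices.

**Proposition 1** (Convergence of the closure loss). *If $\beta=\beta(V)>0$ and $\varepsilon(V)\le K^{-p}\beta$, gradient descent on $\varepsilon^2$ converges to a subalgebra $\mathfrak s$ with $\beta(\mathfrak s)\ge\beta/2$. Its path has length at most $12\,\varepsilon(V)/\sqrt\beta$, and each step multiplies $\varepsilon^2$ by at most $1-K^{-p}\beta$. The iterates stay inside every subalgebra that contains $V$.*

### 3.4 Dimension-free stability

A transformation such as image rotation acts on most feature directions at once. The appropriate norm is then $\|X\|_2=\|X\|_F/\sqrt d$. Computing Eq. 1 in this norm gives the normalized defect $\varepsilon_2$. We also record how concentrated the generators can be:

$$\varepsilon_2(V)=\sqrt d\;\varepsilon(V),\qquad \Lambda(V)=\max_{0\ne X\in V}\frac{\|X\|_{\mathrm{op}}}{\|X\|_2}.$$

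Both quantities are unchanged when the action is repeated over several channels. A rotation generator with evenly spread frequencies has $\Lambda\le\sqrt3$ at every resolution.

**Theorem 2** (Dimension-free stability). *If $\theta:=(K\Lambda)^p\,\varepsilon_2(V)^{1/11}<1$, there are an integer $d'$ with $d\le d'\le(1+\theta^2)d$ and a $K$-dimensional Lie subalgebra $\mathfrak g\subseteq\mathfrak{so}(d')$ such that*

$$\operatorname{dist}(V\oplus0,\ \mathfrak g)\le\theta .$$

Here $V\oplus0$ pads each matrix with zero rows and columns. The relative accuracy needed to certify a Lie algebra therefore does not depend on the feature width.

### 3.5 Prototype preservation certifies a Lie algebra

Closure need not be imposed during training. Let $\mu_1,\dots,\mu_C$ be prototypes that are tensors of order at most $k$, such as class means and higher class moments. Let $L\cdot\mu_c$ denote the infinitesimal action. The prototype penalty $\mathcal Q(L)=\sum_c\|L\cdot\mu_c\|^2$ is a quadratic form on $\mathfrak{so}(d)$, with eigenvalues $q_1\le q_2\le\cdots$. For $k=1$ it is the penalty in SP-NC, up to normalization.

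**Corollary 1** (An eigengap forces closure). *Suppose $q_{K+1}>0$, and let $V$ be spanned by the lowest $K$ eigenvectors of $\mathcal Q$. Then*

$$\varepsilon(V)\le2kK\sqrt{q_K/q_{K+1}},\qquad \varepsilon_2(V)\le2kK\Lambda\sqrt{q_K/q_{K+1}} .$$

*Hence a polynomially large ratio $q_{K+1}/q_K$ places $V$ near an exact Lie algebra, by Theorem 1 or Theorem 2.*

Rounding also controls the learned Laplacian. If $\operatorname{dist}(V,\mathfrak g)\le\theta$, principal vectors give orthonormal bases with $\|L_a-L_a'\|_F\le\sqrt2\,\theta$. The two trace-one Laplacians then differ by at most $2\sqrt2\,\theta$ in nuclear norm. The rounded one is a Casimir operator, so its contraction flow commutes with the group and converges to the projection onto invariant features.

## 4 Scope: sharpness and limitations

**Proposition 2** (What cannot be improved).

*(i) The exponent $1/2$ in Theorem 1 is optimal already for $K=2$ and $d=7$.*

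*(ii) There are subspaces with $K=3$, $\Lambda=O(1)$ and $\varepsilon_2=O(d^{-3/2})$ at distance $\Omega(d^{-1/2})$ from every three-dimensional subalgebra, with or without padding. Thus the factor $d^2$ in Theorem 1 cannot be reduced below $d^{1/2}$, and the exponent in Theorem 2 cannot exceed $1/3$.*

*(iii) Theorem 2 is false with $d'=d$, for every fixed $p$ and every positive exponent.*

We do not determine the best power of $d$ or the best dimension-free exponent, and we have not optimized $p$. Theorem 2 is an existence statement. Both theorems rely on skew symmetry and say nothing about noncompact algebras. They certify algebraic structure, not semantic meaning. A single generator, as in the headline SP-NC experiments, is always closed.

## 5 Conclusion

Skew generators that almost close under commutators are close to an exact Lie algebra. The error obeys an optimal square-root law with polynomial constants, the algebra can be computed efficiently, and a Hölder bound holds independently of the feature dimension. The closure defect is therefore a sound test for group structure when no ground-truth generators are available.

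## References

- Anonymous. Symmetry-projected neural collapse: Anisotropic contraction of structured within-class nuisance. Under review at ICLR, 2027.
- O. Becker and A. Lubotzky. Group stability and Property (T). *J. Funct. Anal.*, 2020.
- J. Cahill, D. Mixon, and H. Parshall. Lie PCA: Density estimation for symmetric manifolds. *Appl. Comput. Harmon. Anal.*, 2023.
- R. Crittenden. Minimum and conjugate points in symmetric spaces. *Canad. J. Math.*, 1962.
- M. De Chiffre, N. Ozawa, and A. Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. *Mathematika*, 2019.
- S. Deng and G. Reid. Contributions to the algorithmic foundations of approximate Lie symmetry algebras of differential equations. arXiv:2410.20608, 2024.
- M. Einsiedler, G. Margulis, and A. Venkatesh. Effective equidistribution for closed orbits of semisimple groups on homogeneous spaces. *Invent. Math.*, 2009.
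- H. Ennes and R. Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086, 2023.
- N. Filonov and I. Kachkovskiy. A Hilbert–Schmidt analog of Huaxin Lin's theorem. Preprint, 2010.
- R. Forestano, K. Matchev, K. Matcheva, A. Roman, E. Unlu, and S. Verner. Deep learning symmetries and their Lie groups, algebras, and subalgebras from first principles. arXiv:2301.05638, 2023.
- L. Glebsky. Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. Preprint, 2010.
- W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sb. Math.*, 2017.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- L. Ioos, D. Kazhdan, and L. Polterovich. Almost representations of algebras and quantization. *Amer. J. Math.*, 2023.
- D. Kazhdan. On ε-representations. *Israel J. Math.*, 1982.
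- A. Kitaev. Almost-idempotent quantum channels and approximate C\*-algebras. Preprint, 2024.
- M. Kuranishi. On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.*, 1951.
- Min-Oo and E. Ruh. Comparison theorems for compact symmetric spaces. *Ann. Sci. Éc. Norm. Supér.*, 1979.
- A. Moskalev, A. Sepliarskaia, I. Sosnovik, and A. Smeulders. LieGG: Studying learned Lie group generators. *NeurIPS*, 2022.
- C. Pearcy and A. Shields. Almost commuting matrices. *J. Funct. Anal.*, 1979.
- R. W. Richardson. A rigidity theorem for subalgebras of Lie and associative algebras. *Illinois J. Math.*, 1967.
- N. Shutty and C. Wierzynski. Computing representations for Lie algebraic networks. arXiv:2006.00724, 2020.
- A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

## A Proofs

### A.1 Conventions and preliminary lemmas

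In the *Frobenius setting*, $\lesssim$ and $O(\cdot)$ hide factors $K^{O(1)}$. In the *normalized setting*, the norm is $\|\cdot\|_2$, $\varepsilon$ stands for $\varepsilon_2$, and the hidden factors are $(K\Lambda)^{O(1)}$. They never depend on $d$. We write $a\ll b$ when $b/a$ exceeds a sufficiently large factor of this form.

Lemmas 1 and 2 hold in both settings. In both, $c(X,Y,Z)=\langle[X,Y],Z\rangle$ is alternating and is $O(1)$ on unit vectors of $V$. Write $R(X,Y)=[X,Y]-M_XY$.

We use one elementary fact throughout. If an orthonormal basis is perturbed by at most $\delta<K^{-1/2}$ per element, it stays independent and its span moves by at most $\sqrt K\delta$.

**Lemma 1** (The Jacobi defect is quadratic). *For $X,Y\in V$,*

$$\big\|[M_X,M_Y]-M_{M_XY}\big\|_F\lesssim\varepsilon^2\|X\|\|Y\|.$$

*Proof.* Applied to $Z$, this operator gives $\sum_{\mathrm{cyc}}M_XM_YZ$, where the sum cycles $X,Y,Z$. The Jacobi identity in $\mathfrak{so}(d)$ says that $\sum_{\mathrm{cyc}}\langle[Y,Z],[X,W]\rangle=0$. Split each bracket along $V\oplus V^\perp$. For $W\in V$ this gives

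$$\Big\langle\sum_{\mathrm{cyc}}M_XM_YZ,\,W\Big\rangle=-\sum_{\mathrm{cyc}}\langle M_YZ,M_XW\rangle=\sum_{\mathrm{cyc}}\langle R(Y,Z),R(X,W)\rangle.\qquad\square$$

**Lemma 2** (Splitting). *Let $0<\kappa\le1$ and $\varepsilon\ll\kappa^2$. Choose an open interval of length $\kappa^2/(K+1)$ in $[\kappa^2,2\kappa^2]$ that avoids the spectrum of $B$. Let $V_0$ and $V_1$ be the spectral subspaces below and above it.*

*(a) For unit $X\in V_0$ and $Y\in V_1$, $\|[X,Y]\|\lesssim\varepsilon$. Also $\varepsilon(V_0),\varepsilon(V_1)\lesssim\varepsilon$.*

*(b) For unit $X\in V_0$, $\|M_X\|_F\le\sqrt2\kappa$. If $V_1\ne0$, then $\beta(V_1)\ge\kappa^2/4$.*

*Proof.* The interval exists because $B$ has $K$ eigenvalues. Put $M_a=M_{L_a}$, so that $B=-\sum_bM_b^2$. By Lemma 1,

$$[M_a,B]=-\sum_{b,f}c_{abf}(M_fM_b+M_bM_f)+O(\varepsilon^2)=O(\varepsilon^2),$$

since $c$ is alternating. In an eigenbasis of $B$, this bounds the entries of $M_a$ between $V_0$ and $V_1$ by $O(\varepsilon^2/\kappa^2)$, which is $O(\varepsilon)$. So $c=O(\varepsilon)$ on unit vectors whenever one argument lies in $V_0$ and another in $V_1$. This proves (a).

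The first claim of (b) follows from the definition of $V_0$. For unit $X\in V_1$, compressing $M_X$ to $V_1$ changes it by $O(\varepsilon)$. Its norm thus remains at least $\kappa-O(\varepsilon)\ge\kappa/2$. $\square$

### A.2 Proof of Proposition 1

We work in the Frobenius setting.

*Step 1 (an approximate complex).* On $\bigwedge(\mathbb R^K)\otimes\mathfrak{so}(d)$, let $w_a$ be exterior multiplication by the basis vector $e^a$, and let $\iota_a=w_a^*$. Define

$$\rho_a=[L_a,\cdot\,],\qquad S_a=\sum_{b,f}c_{abf}w_f\iota_b,\qquad \nabla_a=\rho_a+\tfrac12S_a,\qquad\partial=\sum_aw_a\nabla_a .$$

The operators $\rho_a$ and $S_a$ are skew and act on different tensor factors. The part $\partial_0=\frac12\sum_aw_aS_a$ is the antiderivation with $\partial_0e^f=-\frac12\sum_{a,b}c_{abf}e^a\wedge e^b$. Thus $\partial$ is given by the Chevalley–Eilenberg formula, although $c$ need not satisfy the Jacobi identity.

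The following identities use only that $c$ is alternating:

$$\partial\iota_a+\iota_a\partial=\rho_a+S_a=:\Theta_a,\qquad\partial^*=-\sum_a\iota_a\nabla_a. \tag{2}$$

Eq. 1 gives $[\rho_a,\rho_b]=\sum_fc_{abf}\rho_f+O(\varepsilon)$. The derivation $\partial_0^2$ sends each $e^f$ to a component of the Jacobi defect, so it is $O(\varepsilon^2)$ by Lemma 1. Hence

$$\partial^2=\tfrac12\sum_{a,b}w_aw_b\Big([\rho_a,\rho_b]-\sum_fc_{abf}\rho_f\Big)+\partial_0^2=O(\varepsilon).$$

*Step 2 (a Bochner formula).* We have $[\partial,\Theta_a]=[\partial^2,\iota_a]=O(\varepsilon)$ and

$$\sum_a\iota_a[\partial,\rho_a]=\sum_{a,b,f}c_{baf}\,\iota_aw_b\rho_f+O(\varepsilon)=\sum_fS_f\rho_f+O(\varepsilon).$$

Since $\nabla_a=\frac12(\Theta_a+\rho_a)$, Eq. 2 yields

$$\partial\partial^*+\partial^*\partial=-\sum_a\Theta_a\nabla_a+\sum_a\iota_a[\partial,\nabla_a]=\sum_a\nabla_a^*\nabla_a+\tfrac14\sum_aS_a^*S_a+O(\varepsilon). \tag{3}$$

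*Step 3 (positivity on two-forms).* Let $\omega$ be an $\mathfrak{so}(d)$-valued two-form, and set $T(X,Y,Z)=\omega(M_XY,Z)$. In this step, norms sum over all ordered indices. Then $\|T\|^2\ge\beta\|\omega\|^2$.

Let $\sigma$ swap the first two arguments, and let $\tau$ swap the last two. Then $\sigma T=-T$ and $(\tau T-T)(L_a,\cdot,\cdot)=S_a\omega$. The isometry $\sigma\tau$ sends $T$ to $-T$ up to an error of norm $\|\tau T-T\|$, and its cube is the identity. Therefore $2\|T\|\le3\|\tau T-T\|$, which gives

$$\sum_a\|S_a\omega\|^2\ge\tfrac49\beta\|\omega\|^2. \tag{4}$$

*Step 4 (a gradient inequality).* Regard $R$ as a two-form of norm $\varepsilon$. Substituting Eq. 1 into the Jacobi identity gives

$$(\partial R)(X,Y,Z)=\sum_{\mathrm{cyc}}\big([X,R(Y,Z)]+R(X,M_YZ)\big)=-\sum_{\mathrm{cyc}}M_XM_YZ .$$

So $\|\partial R\|\lesssim\varepsilon^2$. Eqs. 3 and 4 now imply $\|\partial^*R\|^2\ge(\beta/9-O(\varepsilon))\varepsilon^2$.

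A tangent vector to the Grassmannian is a one-form $\zeta$ with $\dot L_a=\zeta_a\in V^\perp$. Because $R\perp V$, the derivative of $\varepsilon^2$ along $\zeta$ is $2\langle R,\partial\zeta\rangle$. The gradient is therefore $2(I-\Pi_V)\partial^*R$. The discarded component $\Pi_V\partial^*R$ is $O(\varepsilon^2)$, because $\langle[L_b,R_{ab}],L_f\rangle=\langle R_{ab},R_{fb}\rangle$. Thus

$$\|\operatorname{grad}\varepsilon^2\|\ge\tfrac12\sqrt\beta\,\varepsilon\qquad\text{whenever }\varepsilon\ll\beta. \tag{5}$$

*Step 5 (descent).* The function $\varepsilon^2$ is a sum of $K^{O(1)}$ bounded multilinear forms in the frame. Its Riemannian Hessian is therefore bounded by some $H\lesssim1$. Likewise $\sqrt\beta$ is $O(1)$-Lipschitz, being the least singular value of a flattening of $c$.

Use geodesic steps of size $1/H$, and let $\varepsilon_t,\beta_t$ be the successive values. While $\beta_t\ge\beta_0/2$, Eq. 5 gives $g_t:=\|\operatorname{grad}\varepsilon^2\|\ge\sqrt{\beta_0}\,\varepsilon_t/3$. The descent inequality $\varepsilon_{t+1}^2\le\varepsilon_t^2-g_t^2/(2H)$ then implies

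$$\varepsilon_{t+1}^2\le\Big(1-\frac{\beta_0}{18H}\Big)\varepsilon_t^2,\qquad\varepsilon_t-\varepsilon_{t+1}\ge\frac{\sqrt{\beta_0}}{12}\cdot\frac{g_t}{H}.$$

The step length is $g_t/H$, so the total length is at most $12\varepsilon_0/\sqrt{\beta_0}\ll\sqrt{\beta_0}$. By induction, $\beta_t\ge\beta_0/2$ for all $t$, and the iterates converge to a subspace with zero defect. The gradient consists of brackets of the current generators, so the iterates never leave a subalgebra containing $V$. $\square$

### A.3 Proof of Theorem 1

We work in the Frobenius setting and may assume $0<\varepsilon\ll d^{-4}$. Apply Lemma 2 with $\kappa=\frac12d^{-3/2}$.

*Step 1 (small structure constants are negligible).* Let $t$ be the maximum of $c(X,Y,Z)$ over unit vectors of $V_0$. Lemma 2(b) gives $t\le d^{-3/2}$. We show that in fact $t\lesssim d\varepsilon$.

Suppose $t>0$, and take a maximizing triple. Optimality in each argument and Lemma 2(a) give

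$$[X,Y]=tZ+O(\varepsilon),\qquad[Y,Z]=tX+O(\varepsilon),\qquad[Z,X]=tY+O(\varepsilon).$$

For the Hermitian matrix $F=iX$ and for $E=Y+iZ$, these become

$$[F,E]=tE+O(\varepsilon),\qquad[E,E^*]=2tF+O(\varepsilon).$$

The spectrum of $F$ is symmetric about zero. So $F$ has at most $d/2$ positive eigenvalues, and $\lambda_{\max}(F)\ge d^{-1/2}$. Some open interval of length $2d^{-3/2}$ in $[0,\lambda_{\max}(F)]$ therefore avoids the spectrum. Let $P$ be the spectral projector above that interval.

Read the first relation in an eigenbasis of $F$. Since $t\le d^{-3/2}$, it gives $\|PE(I-P)\|_F\lesssim d^{3/2}\varepsilon$. The second relation then gives

$$2td^{-1/2}-O(\sqrt d\,\varepsilon)\le\operatorname{Tr}P[E,E^*]=\|PE(I-P)\|_F^2-\|(I-P)EP\|_F^2\lesssim d^3\varepsilon^2 .$$

Hence $t\lesssim d\varepsilon$. Together with Lemma 2(a), this shows that $\eta\lesssim d\varepsilon$ in Algorithm 1.

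*Step 2 (clustering).* Consider one iteration of step 3 of the algorithm, with cluster projectors $P_l$. The clusters are symmetric under negation, so the new $A_j$ is real and skew. It has moved by at most $d^{3/2}h$.

The projection onto its commutant is $\mathcal PY=\sum_lP_lYP_l$. This map preserves real skew matrices and satisfies

$$\|Y-\mathcal PY\|_F\le\frac{\|[A_j,Y]\|_F}{h},\qquad[\mathcal PY,\mathcal PZ]=\mathcal P[Y,Z]-\mathcal P[Y-\mathcal PY,\,Z-\mathcal PZ], \tag{6}$$

where $A_j$ denotes the matrix before clustering.

Suppose all commutators involving an unprocessed $A_l$ have norm at most $2\eta$. By Eq. 6, each projected generator moves by at most $2\eta/h$. Each such commutator grows by at most $2(2\eta/h)^2=\eta/K$, so the supposition persists through all $r\le K$ iterations. Each residual $[X_a,X_b]-\sum_fc_{abf}X_f$ also grows by at most $\eta/K$ per iteration, where $c$ denotes the original constants of $V_1$.

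A processed generator commutes with all current generators, and hence with their spectral projectors. Later iterations therefore leave it fixed and preserve this commutation. At the end we have matrices $A_j'$ and $X_a'$ such that each $A_j'$ commutes with all the others, and

$$\|A_j'-A_j\|_F\lesssim d^2\sqrt\varepsilon,\qquad\|X_a'-X_a\|_F\lesssim\sqrt{d\varepsilon}\ll\kappa .$$

If $V_1'=\operatorname{span}\{X_a'\}$ is nonzero, it satisfies $\varepsilon(V_1')\lesssim d\varepsilon\ll\kappa^2$ and $\beta(V_1')\ge\kappa^2/16$.

*Step 3 (descent).* Proposition 1 moves $V_1'$ by $O(d\varepsilon/\kappa)\lesssim d^2\sqrt\varepsilon$ to a subalgebra $\mathfrak s$. The common centralizer of the $A_j'$ is a subalgebra containing $V_1'$, so it contains $\mathfrak s$. Hence $\mathfrak g=\operatorname{span}\{A_j'\}+\mathfrak s$ is a subalgebra.

It is spanned by $K$ matrices within $O(d^2\sqrt\varepsilon)$ of an orthonormal basis of $V$. This gives the claims on dimension and distance. The descent reaches accuracy $\xi$ after $O(d^3\log(2/\xi))$ steps, and $K\le d^2$. $\square$

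### A.4 Integrating an approximate representation

**Lemma 3.** *Let $\mathfrak s$ be a Lie algebra of skew matrices with Frobenius norm $|\cdot|$, with $\dim\mathfrak s\le K$ and $\beta(\mathfrak s)\ge1/4$. Let $G$ be its compact simply connected group. Suppose a linear map $\psi:\mathfrak s\to\mathfrak{so}(d)$ satisfies*

$$\|[\psi x,\psi y]-\psi[x,y]\|_2\le\delta|x||y|.$$

*(a) Every element of $G$ equals $e^y$ for some $|y|\le4\pi\sqrt K$.*

*(b) For all $x,y$, $\|e^{\operatorname{ad}\psi y}\psi x-\psi(e^{\operatorname{ad}y}x)\|_2\le\delta|x||y|$.*

*(c) There is a measurable map $\phi:G\to O(d)$, with values of the form $e^{\psi y}$ for $|y|\le4\pi\sqrt K$, such that*

$$\int_G\|\phi(ge^x)-\phi(g)e^{\psi x}\|_2^2\,dg\lesssim\delta^2|x|^2\qquad\text{for all }x\in\mathfrak s .$$

*Proof.* Let $\Omega=\{y:\|\operatorname{ad}y\|_{\mathrm{op}}<2\pi\}$. We use three classical facts about compact simply connected groups (Crittenden, 1962; Helgason, 1978, Ch. VII):

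- $\exp\overline\Omega=G$.
- The exponential map is a diffeomorphism from $\Omega$ onto its image.
- The complement of that image consists of singular elements, which are covered by finitely many smooth images of manifolds of dimension at most $\dim G-3$.

Part (a) follows because $\|\operatorname{ad}y\|_{\mathrm{op}}\ge|y|/(2\sqrt K)$. For (b), differentiate $e^{(1-s)\operatorname{ad}\psi y}\,\psi(e^{s\operatorname{ad}y}x)$ in $s$. Both flows are isometries, so the derivative has norm at most $\delta|x||y|$.

For (c), put $\phi(e^y)=e^{\psi y}$ for $y\in\Omega$, and $\phi=I$ elsewhere. Fix $x$. By the third fact, for almost every $g$ the whole curve $ge^{tx}$ has the form $e^{y(t)}$ with $y(t)\in\Omega$. The formula for the derivative of the exponential gives

$$x=J_y\dot y,\qquad J_y=\int_0^1e^{-s\operatorname{ad}y}\,ds,\qquad\phi^{-1}\dot\phi=\int_0^1e^{-s\operatorname{ad}\psi y}\,\psi\dot y\,ds .$$

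By (b),

$$\|\phi^{-1}\dot\phi-\psi x\|_2\le\delta\,|y|\,\|J_y^{-1}\|_{\mathrm{op}}\,|x|. \tag{7}$$

The factor $\|J_y^{-1}\|_{\mathrm{op}}$ is unbounded on $\Omega$, but its mean square is small. Let $\pm2i\alpha_l$ be the nonzero eigenvalues of $\operatorname{ad}y$, with $\pi>\alpha_1\ge\alpha_2\ge\cdots>0$. Write $\operatorname{sinc}\alpha=\sin\alpha/\alpha$. Then $\|J_y^{-1}\|_{\mathrm{op}}=1/\operatorname{sinc}\alpha_1$, and Haar probability measure has density $m(y)\propto\prod_l\operatorname{sinc}^2\alpha_l$ on $\Omega$.

Set $s=1-1/K$. Since sinc decreases on $[0,\pi]$,

$$\int_\Omega\frac{m(y)}{\operatorname{sinc}^2\alpha_1}\,dy\le\int_\Omega\frac{m(sy)}{\operatorname{sinc}^2(s\alpha_1)}\,dy\le\frac{s^{-K}}{\operatorname{sinc}^2(s\pi)}\le\pi^2K^2 .$$

Now integrate the derivative of $\phi(ge^{tx})e^{-t\psi x}$ over $t\in[0,1]$. Eq. 7, Minkowski's inequality and invariance of Haar measure give (c). $\square$

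### A.5 Proof of Theorem 2

We work in the normalized setting. For operators between any Hilbert spaces, $\|\cdot\|_2$ means the Hilbert–Schmidt norm divided by $\sqrt d$. Assume $\varepsilon>0$, and put

$$h=\varepsilon^{1/11}\ll1,\qquad\kappa=h^5,\qquad\text{so that}\quad\varepsilon/\kappa^2=h .$$

Apply Lemma 2. If $V_1$ or $V_0$ is zero, omit the corresponding factor below.

*Step 1 (an exact model for $V_1$).* Let $M$ now be the compressed bracket of $V_1$, and set $V'=\{M_X:X\in V_1\}\subseteq\mathfrak{so}(V_1)$, with the Frobenius norm. Lemma 2(b) gives

$$\tfrac\kappa2\|X\|_2\le\|M_X\|_F\lesssim\|X\|_2 .$$

By Lemma 1, $V'$ has Frobenius defect $O(\varepsilon^2/\kappa^2)$.

Suppose $\|M_X\|_F=1$. The operator $M_Y\mapsto M_{M_XY}$ on $V'$ is similar to the skew operator $M_X$. By Schur's eigenvalue inequality, its Frobenius norm is at least $1$. By Lemma 1, it differs from $\Pi_{V'}[M_X,\cdot\,]$ by $O(\varepsilon^2/\kappa^2)$. Hence $\beta(V')\ge1/2$.

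Proposition 1 gives a subalgebra $\mathfrak s$ with $\beta(\mathfrak s)\ge1/4$. Transporting an orthonormal frame along the descent path gives a linear isometry $\mathcal I:\mathfrak s\to V'$ that moves unit vectors by $O(\varepsilon^2/\kappa^2)$. Define $\psi:\mathfrak s\to V_1$ by $M_{\psi x}=\mathcal Ix$. Then $|x|\lesssim\|\psi x\|_2\le2|x|/\kappa$.

For unit $x,y\in\mathfrak s$, Lemma 1 gives

$$M_{M_{\psi x}\psi y}=[\mathcal Ix,\mathcal Iy]+O(\varepsilon^2/\kappa^2)=M_{\psi[x,y]}+O(\varepsilon^2/\kappa^2).$$

Inverting $M$ and adding the component of the bracket outside $V_1$ yields

$$\|[\psi x,\psi y]-\psi[x,y]\|_2\lesssim\varepsilon^2/\kappa^3+\varepsilon/\kappa^2\lesssim h .$$

Lemma 3 therefore applies with $\delta\lesssim h$. Let $G$ and $\phi$ be as in that lemma.

*Step 2 (a torus for $V_0$).* Let $A_1,\dots,A_r$ be an orthonormal basis of $V_0$. Lemma 2 gives

$$\|[A_j,A_l]\|_2\lesssim h^5,\qquad\|[A_j,\psi y]\|_2\lesssim h^6|y| .$$

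Draw $u_j$ independently and uniformly from $[0,h/2]$. Let $\nu_j$ be the odd continuous function that has slope $h^{-3}$ where $|\lambda|\in u_j+h\mathbb Z_{\ge0}+[0,h^3]$, and slope zero elsewhere. It takes integer values off these ramps. Let $n_j$ be $\nu_j$ rounded toward zero. Define the real skew matrices

$$\tilde N_j=-i\,\nu_j(iA_j),\qquad N_j=-i\,n_j(iA_j).$$

Then $e^{2\pi N_j}=I$ and $\|hN_j-A_j\|_{\mathrm{op}}\le h$.

A given point lies on a ramp with probability at most $2h^2$. Consequently $\mathbb E\|N_j-\tilde N_j\|_2^2\le2h^2$. By Cauchy–Schwarz, also $\mathbb E|\nu_j(\lambda)-\nu_j(\lambda')|^2\le2h^{-4}|\lambda-\lambda'|^2$. In an eigenbasis of $A_j$, the latter bound gives

$$\mathbb E_{u_j}\|[\tilde N_j,Y]\|_2^2\le2h^{-4}\|[A_j,Y]\|_2^2$$

for every matrix $Y$ that does not depend on $u_j$. Apply this twice to $[\tilde N_j,\tilde N_l]$, and once to the other commutators. We can then fix the offsets so that, for all $j,l$ and all unit $y$,

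$$\|N_j-\tilde N_j\|_2,\quad\|[\tilde N_j,\tilde N_l]\|_2,\quad\|[\tilde N_j,A_l]\|_2,\quad\|[\tilde N_j,\psi y]\|_2\ \lesssim\ h .$$

For skew $X,X'$ we have $\|e^X-e^{X'}\|_2\le\|X-X'\|_2$ and $\|[e^X,Y]\|_2\le\|[X,Y]\|_2$. It follows that

$$\text{any two of the matrices }e^{tN_j},\ A_l,\ \phi(g)\text{ commute up to }O(h)\text{ in }\|\cdot\|_2, \tag{8}$$

provided they are not both values of $\phi$.

*Step 3 (embedding in an exact representation).* Let $\Gamma=(\mathbb R/2\pi\mathbb Z)^r\times G$. It acts on $L^2(\Gamma;\mathbb R^d)$ by right translations $\mathcal R(\gamma)$. Write $D_x$ for the skew-adjoint generator of $x\in\operatorname{Lie}\Gamma$. Extend $\psi$ to a linear isomorphism $\operatorname{Lie}\Gamma\to V$ by sending $h\,\partial/\partial t_j$ to $A_j$.

Define an isometry $W:\mathbb R^d\to L^2(\Gamma;\mathbb R^d)$ by

$$(Wv)(t,g)=e^{t_1N_1}\cdots e^{t_rN_r}\phi(g)\,v .$$

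For each $\gamma$ there is an orthogonal matrix $O_\gamma$ such that

$$\|\mathcal R(\gamma)W-WO_\gamma\|_2\lesssim h,\qquad\text{and moreover}\qquad\|D_xW-W\psi x\|_2\lesssim h\|\psi x\|_2 . \tag{9}$$

For the torus, both bounds follow by using Eq. 8 to move factors to the right. For $G$, the first follows from Lemma 3(a) and (c). The second follows by applying Lemma 3(c) to $tx$, dividing by $t$ and letting $t\to0$. Boundedness of these difference quotients also places the range of $W$ in the domain of $D_x$.

*Step 4 (an invariant subspace).* Set

$$P=WW^*,\qquad T=\int_\Gamma\mathcal R(\gamma)P\,\mathcal R(\gamma)^*\,d\gamma,\qquad Q=\mathbf 1[T\ge1/2].$$

Eq. 9 gives $\|T-P\|_2\lesssim h$. The projection $Q$ is a nearest projection to $T$ in Hilbert–Schmidt norm, so $\|Q-P\|_2\lesssim h$. It commutes with $\mathcal R$ and satisfies $Q\preceq2T$. Since $\operatorname{Tr}T=d$, it has finite rank. Thus $x\mapsto D_xQ$ is an exact finite-dimensional representation of $\operatorname{Lie}\Gamma$.

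*Step 5 (closeness of the generators).* The operators $D_x$ are unbounded, so closeness of $P$ and $Q$ is not yet enough. Fix $x$ with $\|\psi x\|_2=1$. By Lemma 3(a) and (b), every conjugate $x'=\operatorname{Ad}_\gamma x$ has $\|\psi x'\|_2\lesssim1$. Hence $\|\psi x'\|_{\mathrm{op}}\le b$ for a common bound $b\lesssim1$.

Let $E_{x'}=\mathbf 1[\,|D_{x'}|>2b\,]$. By Eq. 9,

$$\|E_{x'}D_{x'}W\|_2\le b\|E_{x'}W\|_2+O(h)\le\tfrac12\|E_{x'}D_{x'}W\|_2+O(h).$$

So $\|E_{x'}D_{x'}W\|_2\lesssim h$ for every conjugate. Using $Q\preceq2T$,

$$\|E_xD_xQ\|_2^2\le2\int_\Gamma\|E_xD_x\mathcal R(\gamma)W\|_2^2\,d\gamma\lesssim h^2,$$

because conjugation by $\mathcal R(\gamma)$ replaces $x$ by a conjugate. The remaining part $(I-E_x)D_x$ has norm at most $2b$. Therefore

$$\|D_xQ-D_xP\|_2\le\|E_xD_xQ\|_2+\|E_xD_xP\|_2+2b\|Q-P\|_2\lesssim h .$$

With Eq. 9, this gives

$$\|D_xQ-W(\psi x)W^*\|_2\lesssim h. \tag{10}$$

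*Step 6 (coordinates).* Let $d'=\max(d,\operatorname{rank}Q)$. We have $|\operatorname{rank}Q-d|\le\|P-Q\|_F^2\lesssim h^2d$. Enlarge the smaller projection to obtain $P'\succeq P$ and $Q'\succeq Q$, both of rank $d'$, with $\|P'-Q'\|_2\lesssim h$.

Matching principal vectors gives a partial isometry $U$ from $\operatorname{ran}Q'$ onto $\operatorname{ran}P'$ with $\|U-P'\|_2\lesssim h$. Identify $\operatorname{ran}P'$ with $\mathbb R^{d'}$ by extending $W$. The map $x\mapsto UD_xQU^*$ is a Lie algebra homomorphism into $\mathfrak{so}(d')$.

By Eq. 10 and the bound $\|\psi x\|_{\mathrm{op}}\le\Lambda\|\psi x\|_2$, this map lies within $O(h)\|\psi x\|_2$ of $\psi x\oplus0$. It is therefore injective, and its image is the required subalgebra. $\square$

### A.6 Proof of Corollary 1

On tensors of order at most $k$, the matrix $X$ acts with norm at most $k\|X\|_{\mathrm{op}}$. For Frobenius-unit $X,Y\in V$, the identity $[X,Y]\cdot\mu=X\cdot(Y\cdot\mu)-Y\cdot(X\cdot\mu)$ gives

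$$\sqrt{q_{K+1}}\,\|R(X,Y)\|_F\le\sqrt{\mathcal Q([X,Y])}\le k\big(\|X\|_{\mathrm{op}}+\|Y\|_{\mathrm{op}}\big)\sqrt{q_K}.$$

Both operator norms are at most $\min(1,\Lambda/\sqrt d)$. Sum the squares over pairs of basis elements. $\square$

### A.7 Proof of Proposition 2

Let $J$ be the standard $2\times2$ rotation generator. In (i) and (ii), the implied constants are absolute.

*(i)* Let $E_1,E_2$ be two standard generators of $\mathfrak{so}(3)$. Take

$$L_1=J\oplus0\oplus tE_1,\qquad L_2=0\oplus J\oplus tE_2 .$$

Their span has defect $O(t^2)$. Every two-dimensional subalgebra is abelian, because $c$ is alternating. So a subalgebra at distance $\delta$ contains commuting matrices $L_a'=L_a+O(\delta)$. The last $3\times3$ block of $[L_1',L_2']=0$ reads $t^2[E_1,E_2]=O(t\delta+\delta^2)$. Hence $\delta=\Omega(t)$.

*(ii)* Let $S_1,S_2,S_3$ be the real spin-$j$ generators on $\mathbb R^{2j+1}$, with $[S_1,S_2]=S_3$ cyclically. Set $d=2j+3$ and

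$$L_1=\frac{S_1}{j}\oplus0,\qquad L_2=\frac{S_2}{j}\oplus0,\qquad L_3=\frac{S_3}{j}\oplus2J .$$

These matrices are mutually orthogonal. Their Frobenius norms are $\Theta(\sqrt j)$, with ratios $1+O(1/j)$. The only failure of closure is the term $(0\oplus2J)/j$ in $[L_1,L_2]$. Thus $\varepsilon_2=O(j^{-3/2})$ and $\Lambda=O(1)$.

A subalgebra at distance $\delta$ contains matrices $L_a'$ with $\|L_a'-L_a\|_F=O(\delta\sqrt j)$. It is either abelian or isomorphic to $\mathfrak{so}(3)$.

Suppose it is abelian. In every unit vector of the spin block, the variances of $iS_1,iS_2,iS_3$ sum to at least $j(j+1)-j^2=j$. Let $P$ project onto that block. Every joint eigenvector $v$ of the $L_a'$ then satisfies $\sum_a\|(L_a-L_a')v\|^2\ge\|Pv\|^2/j$. Summing over an orthonormal eigenbasis gives $\sum_a\|L_a-L_a'\|_F^2\ge2$, so $\delta=\Omega(j^{-1/2})$.

Suppose instead that it is isomorphic to $\mathfrak{so}(3)$. Elements of equal norm are then conjugate, so

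$$\frac{\|L_3'\|_{\mathrm{op}}}{\|L_1'\|_{\mathrm{op}}}=\frac{\|L_3'\|_F}{\|L_1'\|_F}=1+O(\delta+1/j).$$

But $\|L_3\|_{\mathrm{op}}/\|L_1\|_{\mathrm{op}}=2$. This again forces $\delta\sqrt j=\Omega(1)$.

*(iii)* For $n=8m+1$, the group $\operatorname{Spin}(n)$ has a real irreducible representation of dimension $D=2^{4m}$. Its Lie algebra $\mathfrak h$ has a $\|\cdot\|_2$-orthonormal basis $L_a$ of $K=\binom n2$ orthogonal matrices, namely the products of two Clifford generators.

Zero the last row and column of each $L_a$. This gives $V\subseteq\mathfrak{so}(D-1)$ with $\Lambda\le\operatorname{poly}(n)$ and $\varepsilon_2=e^{-\Omega(n)}$. A version of Theorem 2 without padding would give a subalgebra $\mathfrak g\subseteq\mathfrak{so}(D-1)\oplus0$ with an orthonormal basis satisfying $\|L_a'-L_a\|_2=e^{-\Omega(n)}$.

Pair the identity $[L_a',L_b']=\sum_fc'_{abf}L_f'$ with each bounded matrix $L_l$. This shows that the structure constants of $\mathfrak g$ and $\mathfrak h$ differ by $e^{-\Omega(n)}$. The matrices $\operatorname{ad}L_a\oplus\operatorname{ad}L_a'$ therefore span a subspace exponentially close to the diagonal copy of $\operatorname{ad}\mathfrak h$, which has $\beta=1/2$.

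Proposition 1 rounds this subspace inside $\operatorname{ad}\mathfrak h\oplus\operatorname{ad}\mathfrak g$. The result is the graph of an isomorphism $\chi:\mathfrak h\to\mathfrak g$ with $\|\chi X-X\|_2\le e^{-\Omega(n)}\|X\|_2$.

Integrate $\chi$ to $\operatorname{Spin}(n)$, whose diameter is polynomial in $n$. For large $n$, we get $\|\chi(g)-g\|_2<1/2$ for all $g$. Then $\int\chi(g)g^{-1}\,dg$ is a nonzero intertwiner from an irreducible $D$-dimensional representation to a reducible one of the same dimension. This is impossible. $\square$
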